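# A Short Proof of the Regret Bound for Learning the Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of exponential weights depends strongly on its learning rate, and the best rate is only known in hindsight. The LLR algorithm of Koolen, Van Erven and Grünwald comes within a polylogarithmic factor of every rate in a wide range. We give a short, self-contained proof of this guarantee, for the same algorithm and all values of its parameters. The original chain of five lemmas that compares neighbouring learning rates reduces to one fact: multiplying probabilities by at most $c$ multiplies a variance by at most $c$. The rest is a telescoping sum and an inspection of a single round. The leading constant improves by a factor $e$. We also show that the published statement has to exclude one degenerate tie, in which it is false.

## 1 Introduction

In the Hedge setting [1, 2], a learner repeatedly spreads a unit of weight over $K$ experts and then pays the weighted average of their losses, which lie in $[0,1]$. Its *regret* $\mathcal R_T$ is the amount by which its total loss over $T$ rounds exceeds that of the best expert. The exponential weights strategy lets the weight of an expert decay exponentially in its past loss, at a speed $\eta$ called the *learning rate*. We write $\mathcal R_T^\eta$ for its regret when $\eta$ is held fixed. The limit $\eta=\infty$ is *Follow-the-Leader* (FTL).

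A rate of order $\sqrt{\ln(K)/T}$ is right for the worst case [3], but is often too cautious. Cesa-Bianchi *et al.* [4] tune the rate by the observed variances of the losses. The AdaHedge algorithm of De Rooij *et al.* [5] tunes it by a related quantity, the *mixability gap*, and their FlipFlop algorithm interleaves this tuning with FTL to achieve regret $O(\mathcal R_T^\infty+1)$ as well. Koolen, Van Erven and Grünwald [6] interleave a whole grid of rates. Their main result [6, Theorem 3.5] is that the resulting *learning the learning rate* (LLR) algorithm keeps the guarantee against FTL and also satisfies

$$
\mathcal R_T=O\Big(\ln (K)\,\ln^{1+\varepsilon}(7/\eta)\,\mathcal R_T^\eta+\ln K\Big) \tag{1}
$$

for any $\varepsilon>0$, simultaneously for the rates $\eta$ between a data-dependent safe value $\eta^*$ and $1$. We know of no proof other than theirs.

**Main Contribution** We prove this theorem, with its explicit constants, using only Taylor's formula and the power mean inequality. There are three simplifications.

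- To compare the mixability gaps of two rates, [6, Lemmas C.3–C.7] derive a variational formula for the gap by Lagrange duality, and apply a discrete and a continuous log-sum inequality. We compare variances instead. This takes a few lines and gives a stronger inequality, which saves a factor $e$ in (1).
- To pay for changes of rate, [6] cuts time into epochs, bounds each of them and sums over epochs. We charge each round to the increment of LLR's budget, and these charges telescope.
- The analysis in [6] keeps all pairs of grid points in balance, through three inequalities with error terms, and then bounds the regret separately in terms of a grid point and of AdaHedge. We bound the regret once, and make one comparison, in one round.

The published statement needs a small correction. If $\eta^*$ is exactly $1$, the range $[\eta^*,1]$ collapses to a grid point that LLR has not started to use, and the bound claimed for that point can fail (Appendix A). We prove the theorem in every other case. With the opposite tie-breaking rule, our proof has no exception.

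**Sources of the Ideas** The overall plan of bounding regrets through mixability gaps is that of [5, 6]. We also take from [6] the estimate of the prior and the idea of comparing the weights of two rates pointwise, for which we give a one-line proof. Our other tools are known too. The regret decomposition (4) is an instance of one in Abernethy *et al.* [7, Lemma 1], who also control gaps through second derivatives. Its use for decreasing rates goes back at least to Kalnishkan and Vyugin [8]. Writing the gap as an average of variances underlies the usual proof of Hoeffding's lemma, and is made explicit for exponential weights by Balsubramani [9, Proposition 2.11]. Our comparison of variances is the perturbation argument associated with Holley and Stroock [10], and integrating such a comparison is familiar from relative smoothness [11]. What we add is the observation that these tools replace most of the analysis of LLR.

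**Outline** Section 2 sets up the notation and recalls the algorithm. Section 3 presents the analysis, and Section 4 draws a consequence for rates above $1$. The additional material contains the counterexample and the remaining proofs.

## 2 The Learning the Learning Rate Algorithm

We first collect what we need about exponential weights with arbitrary rates, and then specify the rates that LLR uses.

### 2.1 The Hedge Setting

Fix $K\ge2$, $T\ge 1$ and losses $\boldsymbol\ell_1,\dots,\boldsymbol\ell_T\in[0,1]^K$. Let $\boldsymbol L_t=\boldsymbol\ell_1+\dots+\boldsymbol\ell_t$, with $\boldsymbol L_0=\boldsymbol 0$, and let $L_t^*$ be its least coordinate. For $\boldsymbol x\in\mathbb R^K$ and $0<\eta<\infty$, define the soft minimum and its gradient

$$
M^\eta(\boldsymbol x)=-\frac1\eta\ln\Big(\frac1K\sum_k e^{-\eta x_k}\Big),
\qquad
w_k^\eta(\boldsymbol x)=\frac{e^{-\eta x_k}}{\sum_j e^{-\eta x_j}}=\frac1K\,e^{\eta(M^\eta(\boldsymbol x)-x_k)}. \tag{2}
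$$

For $\eta=\infty$ we take limits, so $M^\infty(\boldsymbol x)=\min_kx_k$ and $\boldsymbol w^\infty(\boldsymbol x)$ is uniform on the minimisers. We have

$$
M^\eta(\boldsymbol x)\text{ is non-increasing in }\eta,
\qquad
M^\eta(\boldsymbol x)\le M^\infty(\boldsymbol x)+\frac{\ln K}{\eta}. \tag{3}
$$

The first property holds because $e^{-M^\eta(\boldsymbol x)}$ is the power mean of order $\eta$ of the numbers $e^{-x_k}$. For the second, keep only the largest term of the sum that defines $M^\eta$.

A learner with rates $\eta_1,\eta_2,\ldots$ plays $\boldsymbol w_t=\boldsymbol w^{\eta_t}(\boldsymbol L_{t-1})$, pays $h_t=\boldsymbol w_t\cdot\boldsymbol\ell_t$ and has regret $\mathcal R_T=\sum_{t\le T}h_t-L_T^*$. The *mixability gap* of a rate $\eta$ in round $t$ is

$$
\delta_t^\eta=\boldsymbol w^\eta(\boldsymbol L_{t-1})\cdot\boldsymbol\ell_t-\big(M^\eta(\boldsymbol L_t)-M^\eta(\boldsymbol L_{t-1})\big),
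$$

where the term in parentheses is the mix loss of [5, 6]. Write $\delta_t=\delta_t^{\eta_t}$. Summing over $t$ and using $M^\eta(\boldsymbol 0)=0$ gives

$$
\mathcal R_T=\sum_{t=1}^T\delta_t+\sum_{t=1}^Td_t,
\qquad
d_t=\begin{cases}M^{\eta_t}(\boldsymbol L_t)-M^{\eta_{t+1}}(\boldsymbol L_t)&\text{if }t<T,\\ M^{\eta_T}(\boldsymbol L_T)-M^\infty(\boldsymbol L_T)&\text{if }t=T.\end{cases} \tag{4}
$$

For a fixed rate the second sum reduces to $d_T\ge0$, so

$$
\sum_{t=1}^T\delta_t^\eta\le\mathcal R_T^\eta\qquad\text{for all }\eta\in(0,\infty]. \tag{5}
$$

Let $\operatorname{Var}_{\boldsymbol w}(\boldsymbol\ell)=\min_{z\in\mathbb R}\sum_kw_k(\ell_k-z)^2$ denote the variance of $\ell_k$ when $k$ has distribution $\boldsymbol w$.

**Lemma 2.1.** *For $0<\eta<\infty$,*

$$
\delta_t^\eta=\eta\int_0^1(1-s)\operatorname{Var}_{\boldsymbol w^\eta(\boldsymbol L_{t-1}+s\boldsymbol\ell_t)}(\boldsymbol\ell_t)\,\mathrm ds. \tag{6}
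$$

*Moreover, $0\le\delta_t^\eta\le\min\{1,\eta/8\}$ for all $\eta\in(0,\infty]$.*

*Proof.* Let $f(s)=M^\eta(\boldsymbol L_{t-1}+s\boldsymbol\ell_t)$. Then $\delta_t^\eta=f(0)+f'(0)-f(1)$, and $-f''(s)$ is $\eta$ times the variance in (6). So (6) is Taylor's formula. The variance lies in $[0,1/4]$, which gives $0\le\delta_t^\eta\le\eta/8$, and $\delta_t^\infty\ge0$ in the limit. Finally, $\delta_t^\eta\le1$ because $M^\eta(\boldsymbol L_t)\ge M^\eta(\boldsymbol L_{t-1})$. □

### 2.2 LLR's Choice of Learning Rate

The algorithm of [6] has parameters $\pi^{\rm ah}>0$ and $\pi^\infty\in(0,1)$. Set

$$
\lambda=\log_2K,\qquad\alpha=1+1/\lambda,\qquad\phi=1+\sqrt{\pi^{\rm ah}}.
$$

Its grid starts with the rate $\eta^1=\infty$, of weight $\pi^1=\pi^\infty$, and continues for $i\ge2$ with

$$
\eta^i=\alpha^{2-i},\qquad
\pi^i=(1-\pi^\infty)\int_{(i-2)/\ln K}^{(i-1)/\ln K}\frac{\mathrm dx}{(x+e)\ln^2(x+e)}. \tag{7}
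$$

The integrand has antiderivative $-1/\ln(x+e)$, so $\sum_{i\ge1}\pi^i=1$.

LLR maintains a budget $b_t$, an account $\Delta_t^i$ for each grid index $i$, and an account $\Delta_t^{\rm ah}$ for AdaHedge. All are zero at $t=0$. In round $t$ the AdaHedge rate is

$$
\eta_t^{\rm ah}=\ln (K)/\Delta_{t-1}^{\rm ah}\in(0,\infty].
$$

Index $i$ is *active* in round $t$ if $\eta^i>\eta_t^{\rm ah}$, and *$b$-full* if $\Delta_{t-1}^i/\pi^i>b$. Likewise, AdaHedge is $b$-full if $\Delta_{t-1}^{\rm ah}/\pi^{\rm ah}>b$.

> **Algorithm 1** (LLR [6]). In each round $t=1,2,\dots$:
>
> 1. If AdaHedge and all active indices are $b_{t-1}$-full, raise the budget to $b_t=\phi\Delta_{t-1}^{\rm ah}/\pi^{\rm ah}$. Otherwise set $b_t=b_{t-1}$.
> 2. Let $i_t$ be the least index that is not $b_t$-full.
> 3. If $i_t$ is active, use $\eta_t=\eta^{i_t}$ and add $\delta_t$ to the account of $i_t$. Otherwise use $\eta_t=\eta_t^{\rm ah}$ and add $\delta_t$ to the account of AdaHedge.

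The accounts and the budget never decrease, and steps 1 and 3 give

$$
b_t\le\phi\,\Delta_{t-1}^{\rm ah}/\pi^{\rm ah},\qquad\eta_t=\max\{\eta^{i_t},\eta_t^{\rm ah}\}. \tag{8}
$$

No index is active in round $1$, so that round goes to AdaHedge. Let $t^*$ be the last round up to $T$ that goes to AdaHedge, and let $\eta^*=\eta_{t^*}^{\rm ah}$.

## 3 Analysis of the LLR Algorithm

The analysis revolves around the single number

$$
A=\frac{\Delta_{t^*-1}^{\rm ah}}{\pi^{\rm ah}}=\frac{\ln K}{\pi^{\rm ah}\,\eta^*}.
$$

We bound the regret in terms of $A$ (Lemma 3.1), bound $A$ by the gaps of a grid point (Lemma 3.2), and pass from grid points to the rates between them (Lemma 3.3). Theorem 3.4 chains these three steps. The constants are those of [6]:

$$
B=1+2\sqrt{\pi^{\rm ah}}+3\pi^{\rm ah}=\phi^2+2\pi^{\rm ah},\qquad C_K=\frac{\lambda+1}8+\frac B{\pi^{\rm ah}}+1.
$$

By (3) and (4), lowering the learning rate costs nothing. LLR only raises its rate when it raises its budget, and the increment of the budget pays for the change. This leads to the first lemma, which is proved in Section B.1.

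**Lemma 3.1.** *The regret of LLR satisfies $\mathcal R_T\le BA+C_K$.*

For the second step we only need to look at round $t^*$.

**Lemma 3.2.** *If index $i$ is active in round $t^*$, then*

$$
\pi^iA<\Delta_{t^*-1}^i\le\sum_{t=1}^T\delta_t^{\eta^i}.
$$

*Proof.* The active indices form an initial segment of the grid that does not contain $i_{t^*}$, so all of them are $b_{t^*}$-full. Step 1 then ensures that AdaHedge is not $b_{t^*}$-full. Hence $A\le b_{t^*}<\Delta_{t^*-1}^i/\pi^i$. The second inequality holds because gaps are non-negative. □

The third step is the main simplification. The corresponding bound in [6, Lemma 3.3] has an additional factor $e^{(\gamma-1)\eta}$.

**Lemma 3.3.** *For $0<\eta<\infty$ and $\gamma\ge1$, we have $\delta_t^{\gamma\eta}\le\gamma K^{\gamma-1}\delta_t^\eta$.*

*Proof.* By (2) and (3), for every $\boldsymbol x$ and $k$,

$$
Kw_k^{\gamma\eta}(\boldsymbol x)=e^{\gamma\eta(M^{\gamma\eta}(\boldsymbol x)-x_k)}\le e^{\gamma\eta(M^\eta(\boldsymbol x)-x_k)}=\big(Kw_k^\eta(\boldsymbol x)\big)^\gamma\le K^\gamma w_k^\eta(\boldsymbol x).
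$$

Since a variance is the minimum over $z$ of $\sum_kw_k(\ell_k-z)^2$, it follows that $\operatorname{Var}_{\boldsymbol w^{\gamma\eta}(\boldsymbol x)}(\boldsymbol\ell_t)\le K^{\gamma-1}\operatorname{Var}_{\boldsymbol w^\eta(\boldsymbol x)}(\boldsymbol\ell_t)$. Insert this into (6). □

We can now state the main theorem, whose proof is completed in Section B.2.

**Theorem 3.4.** *For all losses in $[0,1]^K$ and all parameters $\pi^{\rm ah}>0$ and $\pi^\infty\in(0,1)$, LLR satisfies the following bounds simultaneously. Unless $\eta^*=1$,*

$$
\mathcal R_T\le\frac{4B}{1-\pi^\infty}(\log_2K+1)\ln(7/\eta)\ln^2\!\big(2\log_2(5/\eta)\big)\,\mathcal R_T^\eta+C_K\qquad\text{for all }\eta\in[\eta^*,1]. \tag{9}
$$

*For every value of $\eta^*$,*

$$
\mathcal R_T\le\frac B{\pi^\infty}\mathcal R_T^\infty+C_K \tag{10}
$$

*and*

$$
\mathcal R_T\le\frac B{\pi^{\rm ah}}\frac{\ln K}\eta+C_K\qquad\text{for all }\eta\in(0,\eta^*]. \tag{11}
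$$

This is [6, Theorem 3.5] with $4$ in place of $4e$, and with the exception that Appendix A shows to be necessary. In the exceptional case, (11) still bounds the regret by a constant independent of $T$. If one also declares an index $i\ge2$ active when $\eta^i=\eta_t^{\rm ah}$, the same proof gives (9) for $\eta^*=1$ too, because index $2$ is then active in round $t^*$.

The worst-case guarantee [6, Theorem 3.6] is not needed for the main theorem. It follows from the same ingredients, so we include it, with a proof in Section B.3.

**Theorem 3.5.** *Let $V_T=\sum_{t\le T}\operatorname{Var}_{\boldsymbol w_t}(\boldsymbol\ell_t)$, $a=B\sqrt{\ln K}/\pi^{\rm ah}$ and $r=C_K+2B\ln (K)/(3\pi^{\rm ah})$. Then LLR satisfies*

$$
\mathcal R_T\le a\sqrt{V_T}+r\qquad\text{and}\qquad\mathcal R_T\le a\sqrt{\frac{L_T^*(T-L_T^*)}T}+2(r+a^2).
$$

## 4 Discussion

The guarantee of LLR rests on two facts: its budget pays for its changes of rate, and nearby rates have comparable variances. Because Lemma 3.3 is uniform in $\eta$, the proof also applies to grids that extend above $1$. Suppose the grid is shifted to $\eta^i=\bar\eta\,\alpha^{2-i}$ for $i\ge2$, where $\bar\eta=\alpha^n$ for an integer $n\ge0$. Then the sum in (13) below grows by at most $n$. Unless $\eta^*=\bar\eta$, we therefore obtain (9) for all $\eta\in[\eta^*,\bar\eta]$, with $\eta/\bar\eta$ in place of $\eta$ inside the logarithms and $C_K+n$ in place of $C_K$. The comparison in [6] would cost a further factor $e^{\eta/\log_2K}$ here.

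The factor $\log_2K+1$ in (9) can be traced to the term $K^{\gamma-1}$ in Lemma 3.3, which dictates the spacing of the grid. We do not know whether another algorithm can avoid it.

## References

[1] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[2] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66(2/3):321–352, 2007.

[5] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen. Follow the leader if you can, Hedge if you must. *Journal of Machine Learning Research*, 15:1281–1316, 2014.

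[6] W. M. Koolen, T. van Erven, and P. D. Grünwald. Learning the learning rate for prediction with expert advice. In *Advances in Neural Information Processing Systems 27 (NIPS)*, pages 2294–2302, 2014. With additional material.

[7] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *Conference on Learning Theory (COLT)*, 2014. arXiv:1405.6076.

[8] Y. Kalnishkan and M. V. Vyugin. The weak aggregating algorithm and weak mixability. In *Conference on Learning Theory (COLT)*, 2005.

[9] A. Balsubramani. Adaptive Bayes exactly tracks information over intrinsic time. arXiv:2607.08789, 2026.

[10] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46:1159–1194, 1987.

[11] H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28(1):333–354, 2018.

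# Additional Material

## A The Case $\eta^*=1$ Has to Be Excluded

The proof in [6] uses that the nearest grid point at or above $\eta$ is active in round $t^*$. This fails when that point equals $\eta^*$. Below $1$, the next grid point up serves equally well, but at $1$ there is no finite one. We show that the bound itself can then fail. Nothing in the proof of Theorem 3.4 depends on this section.

**Proposition A.1.** *Let $K=8$ and $\pi^\infty=1/2$. Let $c$ be the multiplier of $\mathcal R_T^\eta$ at $\eta=1$ in [6, Theorem 3.5], which is $e$ times that in (9). For every sufficiently small $\pi^{\rm ah}$, there are losses for which $\eta^*=1$ and $\mathcal R_T>c\,\mathcal R_T^{\eta=1}+C_K$.*

*Proof.* Put $G=\pi^\infty\ln (K)/\pi^{\rm ah}$. As $\pi^{\rm ah}\to0$, the multiplier $c$ stays bounded and $\pi^{\rm ah}C_K\to1$, whereas $\pi^{\rm ah}G=\frac12\ln8>1$. So for small $\pi^{\rm ah}$ there is an $\epsilon_0\in(0,1]$ with

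$$
(1-c\epsilon_0/4)\,G>c(\ln K+1)+C_K. \tag{12}
$$

We use a scaled version of the standard bad sequence for FTL. Split the experts into two equal groups and let $0<\epsilon\le\epsilon_0$. In round $1$ one group gets loss $\epsilon/2$, and in each later round the leading group gets loss $\epsilon$. All other losses are zero.

For any rate $\eta$, the gap and the increment of the regret both equal $\epsilon/4$ in round $1$. In each later round the groups swap places, and $L_t^*$ and $M^\eta(\boldsymbol L_t)$ both grow by $\epsilon/2$. The gap and the increment of the regret then both equal

$$
\frac{\epsilon}{1+e^{-\eta\epsilon/2}}-\frac\epsilon2=\frac\epsilon2\tanh\frac{\eta\epsilon}4 .
$$

Hence, after $n$ of its own rounds, the AdaHedge account equals $D_n(\epsilon)$, where

$$
D_1=\frac\epsilon4,\qquad D_{n+1}=D_n+\frac\epsilon2\tanh\frac{\epsilon\ln K}{4D_n}.
$$

This sequence is unbounded, since otherwise its increments would be bounded away from zero. Choose $n$ with $D_n(\epsilon_0)\ge\ln K$. As $D_n(\epsilon)$ is continuous and at most $n\epsilon/2$, we can fix $\epsilon\in(0,\epsilon_0]$ with $D_n(\epsilon)=\ln K$.

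As long as AdaHedge has had at most $n$ rounds, $\eta_t^{\rm ah}\ge1$, so only index $1$ can be active. The budget meanwhile stays bounded by (8), and each round of index $1$ adds $\epsilon/2$ to its account. So AdaHedge eventually gets an $(n+1)$-st round, which we take to be $T$. Then $\eta^*=1$, and Lemma 3.2 gives

$$
\mathcal R_T=\Delta_T^{\rm ah}+\Delta_T^1>\pi^\infty A=G.
$$

In AdaHedge rounds the fixed rate $1$ incurs no more regret than LLR, and in the other rounds it incurs at most $\tanh(\epsilon/4)\le\epsilon/4$ times as much. Therefore $\mathcal R_T^{\eta=1}\le\ln K+1+\epsilon\mathcal R_T/4$. By (12),

$$
\mathcal R_T-c\,\mathcal R_T^{\eta=1}\ge(1-c\epsilon/4)\,G-c(\ln K+1)>C_K.\qquad\square
$$

## B Proofs

### B.1 Proof of Lemma 3.1

We bound the two sums in (4). A grid account only grows in rounds in which it is not full, so $\Delta_T^i\le\pi^ib_T+\min\{1,\eta^i/8\}$ by Lemma 2.1. Since $\sum_i\pi^i=1$ and

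$$
\sum_{i\ge1}\min\{1,\eta^i/8\}=1+\frac{\alpha}{8(\alpha-1)}=1+\frac{\lambda+1}8, \tag{13}
$$

we get $\sum_t\delta_t\le\Delta_T^{\rm ah}+b_T+1+(\lambda+1)/8$.

For the second sum, (3) and (8) give $d_t\le\ln (K)/\eta_t\le\Delta_t^{\rm ah}$ for all $t\le T$. We claim that

$$
d_t\le(\phi-1)(b_{t+1}-b_t)\qquad\text{for }t<T. \tag{14}
$$

If $b_{t+1}=b_t$, then full indices stay full, so $i_{t+1}\ge i_t$. Also $\eta_{t+1}^{\rm ah}\le\eta_t^{\rm ah}$, so $\eta_{t+1}\le\eta_t$ by (8), and $d_t\le0$ by (3). Otherwise the budget was raised in round $t+1$, so $b_t<\Delta_t^{\rm ah}/\pi^{\rm ah}$ and $b_{t+1}=\phi\Delta_t^{\rm ah}/\pi^{\rm ah}$. The right-hand side of (14) is then at least $(\phi-1)^2\Delta_t^{\rm ah}/\pi^{\rm ah}=\Delta_t^{\rm ah}\ge d_t$. This proves the claim.

Telescoping (14) gives $\sum_td_t\le(\phi-1)b_T+\Delta_T^{\rm ah}$. Adding the two sums and using (8), we find

$$
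\mathcal R_T\le2\Delta_T^{\rm ah}+\phi b_T+1+\frac{\lambda+1}8\le\frac B{\pi^{\rm ah}}\Delta_T^{\rm ah}+1+\frac{\lambda+1}8. \tag{15}
$$

The lemma follows because $\Delta_T^{\rm ah}=\Delta_{t^*-1}^{\rm ah}+\delta_{t^*}\le\pi^{\rm ah}A+1$. □

### B.2 Proof of Theorem 3.4

By Lemma 3.1 it suffices to bound $A$. Its definition gives (11) at once. For (10), either $\eta^*=\infty$ and $A=0\le\mathcal R_T^\infty$, or index $1$ is active in round $t^*$ and $\pi^\infty A\le\mathcal R_T^\infty$ by Lemma 3.2 and (5).

For (9), let $\eta^*<1$ and $\eta\in[\eta^*,1]$. If $\eta=1$, take $i=2$. Otherwise take the largest $i$ with $\eta^i>\eta$. In both cases $i\ge2$ is active in round $t^*$, and $\eta\le\eta^i\le\alpha\eta$. Since $\alpha\le2$ and $K^{\alpha-1}=2$, Lemma 3.2, Lemma 3.3 and (5) give

$$
\pi^iA\le\sum_{t=1}^T\delta_t^{\eta^i}\le\alpha K^{\alpha-1}\sum_{t=1}^T\delta_t^\eta\le4\,\mathcal R_T^\eta .
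$$

It remains to estimate $\pi^i$, which we do as in [6]. Put $y=e+(i-1)/\ln K$. The integrand in (7) is decreasing, so

$$
\frac{1-\pi^\infty}{\pi^i}\le(y\ln K)\ln^2y .
$$

From $\eta^i\ge\eta$ and $\ln\alpha\ge1-1/\alpha=1/(\lambda+1)$, we get $i-1\le1+(\lambda+1)\ln(1/\eta)$. As $\ln K=\lambda\ln2$ and $\lambda\ge1$,

$$
\begin{aligned}
y\ln K&\le\lambda e\ln2+1+(\lambda+1)\ln(1/\eta)\le(\lambda+1)\ln(7/\eta),\\
y&\le e+1/\ln2+2\log_2(1/\eta)\le2\log_2(5/\eta),
\end{aligned}
$$

where we used $1<e\ln2<\ln7$ and $e+1/\ln2<2\log_25$. Substituting into $\mathcal R_T\le4B\,\mathcal R_T^\eta/\pi^i+C_K$ proves (9). □

### B.3 Proof of Theorem 3.5

We follow the arguments of [5] and [4], obtaining the required Bernstein bound from (6). Let $v_t=\operatorname{Var}_{\boldsymbol w_t}(\boldsymbol\ell_t)$, and suppose first that $\eta=\eta_t<3$. By (2), $w_k^\eta(\boldsymbol L_{t-1}+s\boldsymbol\ell_t)\le e^{s\eta}w_k^\eta(\boldsymbol L_{t-1})$ for $s\in[0,1]$. Comparing variances as in Lemma 3.3, and using $(n+2)!\ge2\cdot3^n$, we find

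$$
\frac{\delta_t}\eta\le v_t\int_0^1(1-s)e^{s\eta}\,\mathrm ds=v_t\sum_{n\ge0}\frac{\eta^n}{(n+2)!}\le\frac{v_t}{2(1-\eta/3)} .
$$

Thus $\delta_t/\eta_t\le v_t/2+\delta_t/3$, and this is trivially true for $\eta_t\in[3,\infty]$ as well. In an AdaHedge round, therefore,

$$
(\Delta_t^{\rm ah})^2-(\Delta_{t-1}^{\rm ah})^2=\frac{2\delta_t\ln K}{\eta_t}+\delta_t^2\le v_t\ln K+\big(\tfrac23\ln K+1\big)\delta_t .
$$

For non-negative numbers, $x^2\le p+qx$ implies $x\le\sqrt p+q$. Summing over the AdaHedge rounds thus yields $\Delta_T^{\rm ah}\le\sqrt{V_T\ln K}+\frac23\ln K+1$, and (15) gives the first bound.

For the second we may assume $\mathcal R_T\ge0$. Write $H=\sum_th_t=L_T^*+\mathcal R_T$ and $Q=L_T^*(T-L_T^*)/T$. By $v_t\le h_t(1-h_t)$, concavity and the first bound,

$$
V_T\le\frac{H(T-H)}T\le Q+\mathcal R_T\le Q+r+a\sqrt{V_T}.
$$

Hence $\sqrt{V_T}\le\sqrt Q+\sqrt r+a$, and so $\mathcal R_T\le a\sqrt Q+a\sqrt r+a^2+r\le a\sqrt Q+2(r+a^2)$. □
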